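\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\ex}[1]{E\left\{#1\right\}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
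\newcommand{\KK}{\boldsymbol{\mathcal{K}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Independent Vector Analysis: Universal Attainment of the Performance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cram\'er-Rao bound for independent vector analysis (IVA) is computed as if the joint law of all samples of each source were known. A blind method has a single record and no such knowledge. We show that asymptotically this costs nothing. One estimator is constructed for all jointly ergodic stationary sources that have finite variance and zero mean given their remote past. From $V$ samples it separates every identifiable mixture of such sources at the rate $V^{-1/2}$. If the sources have a finite Fisher information rate and satisfy a spectral integrability condition, its error is asymptotically normal and attains the bound. No source model, Markov property, mixing condition, or higher moment is assumed, and the sample covariances may converge arbitrarily slowly. The results also apply to independent component analysis of a single dataset.
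\end{abstract}

\section{Motivation and Introduction}
Independent vector analysis (IVA) separates several linear mixtures at once, using the dependence between corresponding sources in different datasets \cite{Kim,Hiroe}. With one dataset it reduces to independent component analysis (ICA). Anderson, Fu, Phlypo, and Adal{\i} \cite{AFPA} gave a formulation that includes non-Gaussianity, dependence across datasets, and arbitrary dependence between samples. They derived its Fisher information matrix (FIM) and the induced Cram\'er-Rao lower bound (iCRLB) on the interference to source ratio (ISR). They proposed the bound as a benchmark for algorithms that exploit sample dependence, and the one such algorithm they tested fell visibly short of it.

Can a blind algorithm attain this bound? There is good reason for doubt. The bound involves the score function of an entire process, which must be learned from one mixed realization. Over the stationary ergodic processes even a sample mean converges arbitrarily slowly \cite{Krengel}, and independence cannot be tested consistently at a prescribed level \cite{Ryabko}. Splitting the record does not give independent samples, and no general central limit theorem is available. It is not evident that any rate of separation can be guaranteed.

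In this paper we answer the question affirmatively. A single equivariant estimator, with no source-dependent tuning, has the following properties.
\begin{itemize}
\item Its error is of order $V^{-1/2}$ whenever the mixture is identifiable, even if the sources have no densities (Theorem~\ref{thm:rate}).
\item If the Fisher information rate is finite, its asymptotic ISR is at most the spectral form of the iCRLB (Theorem~\ref{thm:attain}).
\item Under an integrability condition, that form is the limit of the bound of \cite{AFPA} and the error is asymptotically normal. No equivariant estimator does better, even if it is given the source laws (Theorem~\ref{thm:eff}).
\end{itemize}
To our knowledge, these statements are new for ICA as well.

The main idea is to read each source through a window with its own random offset. By stationarity and independence, the contents of the windows carry no information about the offsets. The mean square of a separation statistic given the windows is then \emph{exactly} its average over all possible offsets. This average can be computed, so statistics can be compared without estimating a long-run variance. The estimator is meant to establish what is attainable. We make no claim about its computational cost or its behavior on short records.

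Section II reviews earlier work, and Sections III and IV give the notation and the problem. The estimator is defined in Section V and the information rate in Section VI. The rate of separation is proved in Section VII and the attainment of the bound in Section VIII. Examples and open questions follow. Three technical derivations are placed in the appendices.

\section{Review of Existing Efficiency Results}
We group earlier results by what they assume about the dependence between samples.

\subsection{Independent samples}
For independent and identically distributed (iid) samples, Amari and Cardoso \cite{AC} developed the semiparametric theory of ICA. Their estimating functions, which correlate a nonlinear function of one output with another output, are the starting point for ours. Samarov and Tsybakov \cite{ST} obtained the rate $V^{-1/2}$ with unknown densities. The closest predecessor of this paper is that of Chen and Bickel \cite{CB}, who attained the information bound with unknown smooth densities. Like them, we begin with a contrast built from characteristic functions \cite{EK,CB05}.

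\subsection{Modeled sample dependence}
Likelihood methods are available for Gaussian sources with a given covariance structure \cite{PG,Yeredor}. Amari \cite{Amari} derived an admissible class of estimating functions for temporally correlated sources. Entropy rate minimization combines non-Gaussianity and sample dependence through specific source models \cite{Fu}. The hybrid method of \cite{Tich} chooses between two algorithms by estimating their ISRs under their respective models. Optimality in this line of work depends on the assumed model.

\subsection{Unmodeled sample dependence}
Second-order methods have the rate $V^{-1/2}$ if the sample autocovariances do \cite{Miettinen}. Under long-range dependence they can have slower rates and non-Gaussian limits \cite{Lietzen}. Outside source separation, Harris \cite{Harris} showed that comparison with time-shifted data gives a conservative test of independence under stationarity alone. Besag and Clifford \cite{BC} obtained exact tests by placing the observed state at a random position in a stationary sequence. Our random offsets combine these two ideas and use them to select an estimator.

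\section{Mathematical Preliminaries}
We write $|\cdot|$ for the Euclidean norm or the Lebesgue measure, $\circ$ for the element-wise product, and an overline for complex conjugation. Matrices carry the operator norm. Frequencies $\omega$ lie in $[-1/2,1/2]$, and cross-spectral densities are defined by $\ex{\x(0)\y^\Tp(\tau)}=\int e^{-2\pi\ii\omega\tau}\f_{\x\y}(\omega)d\omega$. The symbols $o_P(1)$ and $O_P(1)$ denote terms that tend to zero and that are bounded in probability as $V\to\infty$. The abbreviation ``whp'' means with probability tending to one.

Given a length $L$, for square-summable sequences $\x,\y:\mathbb{Z}\to\real^K$ we put
\begin{align*}
\langle\x,\y\rangle=\frac1L\sum_v\x(v)\circ\y(v)\in\real^K,\qquad
\|\x\|^2=\frac1L\sum_v|\x(v)|^2,\qquad
\hat\x(\omega)=\frac1{\sqrt L}\sum_v\x(v)e^{-2\pi\ii\omega v}.
\end{align*}
The delay is $(\theta\x)(v)=\x(v-1)$. Since $\langle\theta^r\x,\y\rangle$ is a Fourier coefficient of $\hat\x\circ\overline{\hat\y}$,
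\begin{align}
|\langle\x,\y\rangle|\le\int|\hat\x||\hat\y|\le\|\x\|\|\y\|,\qquad
\sum_{r\in\mathbb{Z}}|\langle\theta^r\x,\y\rangle|^2\le\sup_\omega|\hat\x(\omega)|^2\,\|\y\|^2.
\label{eq:parseval}
\end{align}
The \emph{spectral limiter} $\Pi_M$ replaces $\hat\x$ by $\hat\x\min(1,M/|\hat\x|)$, and $\Pi_M^\perp\x=\x-\Pi_M\x$. At each frequency $\Pi_M$ is the projection onto a ball. Hence both maps are $1$-Lipschitz and commute with $\theta$.

A \emph{taper} $t$ is a continuous trapezoid of height one with rational corners and compact support in $(0,1)$. As a sequence, it means $t(v/L)$.

For a stationary process $\s$, let $\mathcal F_v$ be the $\sigma$-field generated by the samples up to time $v$, and let $\mathcal F_{-\infty}=\bigcap_v\mathcal F_v$. A square-integrable function $\x(0)$ of the process is \emph{regular} if $\ex{\x(0)\mid\mathcal F_{-\infty}}=\mx0$. Its time shifts are denoted by $\x(v)$.

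\begin{lemma}\label{lem:regular}
If $\x(0)$ is regular, then $\x$ has a spectral density, and $\sup_L\ex{\|\Pi_M^\perp(t\x)\|^2}\to0$ as $M\to\infty$.
\end{lemma}
\begin{IEEEproof}
We use martingale approximation, as in \cite{Gordin}. By martingale convergence, $\x(0)$ is a mean-square limit of finite sums $\x'(0)$ of terms $\mx g-\ex{\mx g\mid\mathcal F_{i-1}}$, with $\mx g$ bounded and $\mathcal F_i$-measurable. The shifts of each term are bounded martingale differences and have a flat spectrum. Absolute continuity of the spectrum is preserved by finite sums and mean-square limits. Azuma's inequality gives $E\{|\widehat{t\x'}(\omega)|^4\}\le C$ uniformly in $L$ and $\omega$, so $\ex{\|\Pi_M^\perp(t\x')\|^2}\le C/M^2$. The Lipschitz property carries the conclusion over to $\x$.
\end{IEEEproof}

\section{IVA Problem Formulation}
The observations are $\mx X^{[k]}=\mx A^{[k]}\mx S^{[k]}\in\real^{N\times V}$ for $1\le k\le K$, with unknown invertible matrices $\mx A^{[k]}$. The $(n,v)$ entry of $\mx S^{[k]}$ is $s_n^{[k]}(v)$, and the $n$th source is the $\real^K$-valued process $\s_n(v)=[s_n^{[1]}(v),\ldots,s_n^{[K]}(v)]^\Tp$. The numbers $N\ge2$ and $K\ge1$ are fixed. A demixing system $\W=(\W^{[k]})_k$ has global matrices $\mx G^{[k]}=\W^{[k]}\mx A^{[k]}$ and outputs $y_m^{[k]}=\sum_ng_{m,n}^{[k]}s_n^{[k]}$. We assume throughout:
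\begin{itemize}
\item[(A1)] The processes $\s_1,\ldots,\s_N$ are independent, strictly stationary, and jointly ergodic. Each entry has a finite second moment, normalized to one.
\item[(A2)] Each $\s_n(0)$ is regular.
\item[(A3)] The mixture is identifiable: if the $\mx G^{[k]}$ are invertible and the processes $\y_1,\ldots,\y_N$ are independent, then $\mx G^{[k]}=\mx D^{[k]}\mx P$ with diagonal $\mx D^{[k]}$ and a common permutation $\mx P$.
\end{itemize}
Assumption (A2) excludes components such as a pure sinusoid, but imposes no rate of forgetting. It holds for zero-mean strongly mixing processes, for zero-mean causal functions of iid variables, and for martingale differences and their causal linear filters. Assumption (A3) is necessary for consistent estimation, since otherwise two inequivalent mixing systems give the same data law. It is the subject of Theorems 1 and 2 of \cite{AFPA}; we use only its definition.

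The error of a demixing system is the vector $\eps\in\real^d$, $d=KN(N-1)$, with entries
\begin{align*}
\varepsilon_{m,n}^{[k]}=g_{m,n}^{[k]}/g_{m,m}^{[k]},\qquad m\ne n,
\end{align*}
computed after the common row permutation that minimizes $|\eps|$. Thus $|\eps|^2$ is the total ISR. We write $\I+\eps$ for the global system with unit diagonals and these off-diagonal entries. For a sequence of estimators with errors $\hat\eps$, the normalized asymptotic ISR is
\begin{align*}
\overline{\mathrm{ISR}}=\lim_{\Lambda\to\infty}\limsup_{V\to\infty}\ex{\min(\Lambda,V|\hat\eps|^2)},
\end{align*}
and $\underline{\mathrm{ISR}}$ is defined with $\liminf$. As usual in asymptotic efficiency, the truncation discounts events of vanishing probability.

An estimator, possibly randomized, is \emph{equivariant} if multiplying full-rank data $\mx X^{[k]}$ on the left by an invertible matrix multiplies $\hat\W^{[k]}$ on the right by its inverse. Equivariance prevents an estimator from favoring a particular mixing system.

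\section{IVA Objective Function and Estimator}
\subsection{Windows with random offsets}
Let $H=\lfloor V/\log^2V\rfloor$ and $L=V-H$. Offsets $u=(u_1,\ldots,u_N)$ range over $\{0,\ldots,H-1\}^N$, and $\avg_u$ is the average over this set. The \emph{raw window} of output $m$ is the sequence equal to $\y_m(v+u_m)$ for $1\le v\le L$ and to zero elsewhere.

Let $t_0(v)=\sin(\pi v/L)$ on $1\le v\le L$, and zero elsewhere. We divide each of the $K$ rows $y$ of a raw window by its scale $\sigma=\|t_0y\|/\|t_0\|$, setting the row to zero if $\sigma=0$. The result is denoted by $\z(\W,u)=(\z_1,\ldots,\z_N)$. It does not change when rows of $\W$ are multiplied by positive numbers.

\begin{lemma}\label{lem:offset}
Let $U$ be a uniform offset independent of the sources. Then the raw windows of the true sources at offset $U$ are independent of $U$. In particular, for $\z=\z(\mx A^{-1},U)$ and any $g\ge0$, the conditional expectation of $g(\z,U)$ given these windows is $\avg_ug(\z,u)$.
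\end{lemma}
\begin{IEEEproof}
Given $U=u$, the windows are independent and the $n$th has the law of $(\s_n(1),\ldots,\s_n(L))$. This law does not involve $u$.
\end{IEEEproof}

\subsection{Candidate statistics}
An \emph{elementary statistic} is specified by the following items:
\begin{itemize}
\item a taper $t$, integers $B\ge M\ge1$, and a rational $d\times d$ matrix $\mx Q$;
\item an even filter $h$ of finite length with rational taps and gain at most one;
\item $\real^K$-valued trigonometric polynomials $\bpsi_1,\ldots,\bpsi_N$ of finitely many consecutive samples, with rational coefficients and frequencies.
\end{itemize}
Sliding $\bpsi_m$ along $\z_m$ gives a sequence $\bpsi_m(\z_m)$. Put
\begin{align*}
\p_m=t\,\bpsi_m(\z_m),\qquad \q_n=t\,\z_n,\qquad
[\x,\y]_{m,n}=\langle\theta^{u_m}\x,\theta^{u_n}h*\y\rangle .
\end{align*}
The statistic is
\begin{align}
\T(\z,u)=\mx Q\,\big([\Pi_M\p_m,\Pi_B\q_n]_{m,n}\big)_{m\ne n}\in\real^d.
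\end{align}

To describe its response to residual mixing, let $\e=(\e_{m,l})_{1\le m,l\le N}$ with $\e_{m,l}\in\real^K$, and set $(\e\star\z)_m=\sum_l\e_{m,l}\circ\theta^{u_l-u_m}\z_l$. Let $\check\z$ be $\z$ with every entry truncated to $[-B,B]$, and let $D\bpsi_m$ be the derivative of the sliding map. Define
\begin{align}
\J(\z,u)\e&=\mx Q\,\Big(\big[t\,D\bpsi_m(\z_m)(\e\star\check\z)_m,\ \q_n\big]_{m,n}+\big[\p_m,\ t\,(\e\star\z)_n\big]_{m,n}\Big)_{m\ne n},\label{eq:J}\\
\eta(\z)&=\kappa\|\mx Q\|\Big(M^{-1/2}+M/B+\sum_n\big(\|\Pi^\perp_{\sqrt M}\q_n\|+\|\z_n-\check\z_n\|\big)\Big).\label{eq:eta}
\end{align}

\begin{definition}[Candidate]
A candidate is a finite sum of elementary statistics. Its $\J$ and $\eta$ are the corresponding sums. The countably many candidates are listed as $\T_1,\T_2,\ldots$
\end{definition}

Let $\mathcal Z$ be the set of window arrays all of whose rows have norm at most $3$. The next lemma is deterministic and is proved in Appendix~\ref{app:det}.

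\begin{lemma}\label{lem:det}
The constant $\kappa$ can be chosen, depending only on $N$, $K$, and the $\bpsi_m$, so that each candidate has a constant $c$ with the following properties. For all large $V$, all $u$, all $\z,\z'\in\mathcal Z$, and all $|\e|\le1$:
\begin{itemize}
\item[(a)] $|\T(\z+\e\star\z,u)-\T(\z,u)-\J(\z,u)\e|\le(\eta(\z)+c|\e|+cH/L)\,|\e|$;
\item[(b)] $\J$ and $\eta$ are bounded by $c$ and are $c$-Lipschitz in $\z$;
\item[(c)] $\avg_u|\T(\z,u)|^2\le c^2/H$ and $\avg_u|\T(\z,u)-\T(\z',u)|^2\le c^2\|\z-\z'\|^2/H$.
\end{itemize}
Here ``large'' means only that $1\le H\le L$.
\end{lemma}

Fix such constants $c_j\ge1$, large enough to exceed also the memory of the $\bpsi_m$ and the reciprocal distance from the supports of the tapers to $\{0,1\}$. Let $n_V$ be the largest $n\le\log V$ with $c_1,\ldots,c_n\le\log V$. Then $n_V\to\infty$.

\subsection{The objective function}
Let $\mx O\e\in\real^d$ be the off-diagonal part of $\e$. For candidate $j$ put
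\begin{align*}
\Delta_j(\z,u)&=\|\J_j(\z,u)-\mx O\|+\eta_j(\z),&
r_j^2(\z)&=L\avg_u|\T_j(\z,u)|^2,\\
\mu_j(\z)&=\avg_u\Delta_j(\z,u),&
\nu_j(\z)&=\avg_u|\Delta_j(\z,u)-\mu_j(\z)|.
\end{align*}
Thus $r_j$ is the noise level of the statistic, and $\Delta_j$ measures how far its slope is from the identity. The cost of the candidate is
\begin{align}
\mathcal C_j(\z)=(1+2\mu_j)\,r_j+j\,\nu_j+(\log V)\max(0,\mu_j-1/3).
\label{eq:cost}
\end{align}

We also need a contrast for independence. List all $N$-tuples $(\ell_{i,1},\ldots,\ell_{i,N})$, $i\ge1$, of rational linear forms in finitely many samples of an $\real^K$-valued sequence. Let $\chi_{i,m}$ be the average of $\exp(\ii\ell_{i,m}(\theta^{-v}\y_m))$ over $1\le v\le V$, with the outputs extended by zero. Let $\chi_i$ be the average of the product of these $N$ exponentials. The contrast is
\begin{align*}
\mathcal D(\W)=\sum_i2^{-i}\Big|\chi_i-\prod_m\chi_{i,m}\Big|.
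\end{align*}

A \emph{relabeling} is a common permutation of the $N$ rows combined with sign changes of individual rows in individual datasets. The relabelings form a finite group. The estimator draws independent uniform offsets $U'$ and $U$ and takes four steps.
\begin{enumerate}
\item Minimize $\mathcal D(\W)$ over the systems whose outputs have a sample second-moment matrix between $\I/2$ and $2\I$ in every dataset and which satisfy $|\T_j(\z(\W,U'),U')|\le V^{-2/5}$ for all $j\le n_V$.
\item Apply an independent uniform relabeling to the minimizer, and call the result $\tilde\W$.
\item Put $\tilde\z=\z(\tilde\W,U)$. Draw $\hat\jmath\le n_V$ with probabilities proportional to $V^{-\mathcal C_j(\tilde\z)}$.
\item Return a minimizer $\hat\W$ of $|\T_{\hat\jmath}(\z(\W,U),U)|$ subject to $\|\W^{[k]}(\tilde\W^{[k]})^{-1}-\I\|\le V^{-1/4}$ for all $k$.
\end{enumerate}
Minimizers are chosen measurably, and the identity is returned if a step is undefined. The analysis holds for any such choices. To obtain equivariance, we first express each dataset in the basis of its first $N$ linearly independent samples, and undo this change at the end.

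\section{IVA Fisher Information Rate}
The iCRLB presupposes score functions. Where it is discussed, we add the following assumption.
\begin{itemize}
\item[(A4)] For each $n$ and $V$, the vector $(\s_n(1),\ldots,\s_n(V))$ has a weakly differentiable density $p$, and its score $\bphi_n^V=-\nabla p/p$ satisfies $\sup_VV^{-1}\sum_v\ex{|\bphi_n^V(v)|^2}<\infty$.
\end{itemize}
The part of the FIM of \cite{AFPA} that governs the ISR is the $d\times d$ matrix
\begin{align}
\F_V=\cov\Big\{\Big(\sum_{v=1}^V\bphi_m^V(v)\circ\s_n(v)\Big)_{m\ne n}\Big\},
\label{eq:FV}
\end{align}
and the iCRLB on the total ISR is $\tr\F_V^{-1}$.

Integration by parts shows that the score of a block of samples is the conditional expectation of the corresponding entries of the score of any larger block. The scores at time zero of the blocks $[-r,r]$ therefore form a martingale. Their second moments are at most $\ex{|\bphi_n^V(v)|^2}$ for $r<v\le V-r$, so they are bounded by (A4). Let $\bphi_n(0)$ be the mean-square limit. For every smooth function $g$ of finitely many samples of $\s_n$ with bounded gradient,
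\begin{align}
\ex{\phi_n^{[l]}(\tau)\,g}=\ex{\partial_{l,\tau}g},\qquad \partial_{l,\tau}=\partial/\partial s_n^{[l]}(\tau).
\label{eq:stein}
\end{align}
Thus $\bphi_n(0)$ is orthogonal to all functions of the past, and is regular. By Lemma~\ref{lem:regular} and \eqref{eq:stein}, $\bphi_n$ and $\s_n$ have spectral densities $\bgam_n$ and $\f_n$, and their cross-spectral density is $\I_K$.

Let $\Omega_\rho=\{\omega:\sum_n\tr\f_n(\omega)\le\rho\}$, a symmetric set. Let $\F^\rho$ be the block diagonal matrix whose block for the entries $(m,n)$ and $(n,m)$ is
\begin{align}
\F_{m,n}^\rho=\int_{\Omega_\rho}
\begin{bmatrix}\bgam_m&\I_K\\ \I_K&\f_m\end{bmatrix}\circ
\overline{\begin{bmatrix}\f_n&\I_K\\ \I_K&\bgam_n\end{bmatrix}}\,d\omega .
\label{eq:Frho}
\end{align}
It is finite and real. The integrand is positive semidefinite by the Schur product theorem, so $\F^\rho$ increases with $\rho$. Appendix~\ref{app:nondeg} shows that (A3) makes it nonsingular for large $\rho$. We may therefore define the spectral form of the iCRLB,
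\begin{align}
\bSig=\lim_{\rho\to\infty}(\F^\rho)^{-1}.
\end{align}
To compare it with \eqref{eq:FV} we use one more condition.
\begin{itemize}
\item[(A5)] For each $m\ne n$ there are $1\le a,b\le\infty$ with $1/a+1/b=1$, $\tr\bgam_m\in L^a$, and $\tr\f_n\in L^b$.
\end{itemize}
It holds, for example, if all $\f_n$ are bounded or if all $\bgam_n$ are bounded. Under (A5), $\bSig=\F^{-1}$, where $\F$ has the blocks
\begin{align}
\F_{m,n}=\begin{bmatrix}\KK_{m,n}&\I_K\\ \I_K&\KK_{n,m}\end{bmatrix},\qquad
\KK_{m,n}=\int\bgam_m\circ\overline{\f_n}\,d\omega .
\label{eq:F}
\end{align}

\section{Rate of Separation for Identifiable Sources}
From here on, $\hat\eps$ is the error of the estimator of Section V and $\z=\z(\mx A^{-1},U)$. Let $\mathcal G$ be the event that all scales of the true source windows are at least $1/2$ and all rows of $\z$ have norm at most $2$. It is determined by the raw windows, and it holds whp by the ergodic theorem.

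\begin{theorem}[Universal Rate]\label{thm:rate}
Under (A1)--(A3), $\sqrt V\hat\eps$ is bounded in probability.
\end{theorem}

The proof needs good candidates to exist. The following lemma, proved in Appendix~\ref{app:good}, supplies them.

\begin{lemma}\label{lem:good}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For every fixed $j$, $\nu_j(\z)=o_P(1)$.
\item[(b)] For every $\zeta>0$ there is a $j$ with $\limsup_VP(\mu_j(\z)>\zeta)\le\zeta$ and $\limsup_V\ex{r_j^2(\z)1_{\mathcal G}}<\infty$.
\item[(c)] Under (A4), the $j$ in (b) can be chosen so that the last limit is at most $\tr\bSig+\zeta$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
\emph{1) Local expansion.} Write $\T_j[\eps]=\T_j(\z(\W,U),U)$ when $\W\mx A=\I+\eps$, and let $\sigma_m^{[k]}(\eps)$ be the corresponding scales. For $H<v\le L-H$, the windows $\z(\W,U)$ agree with $\z+\e\star\z$, where
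\begin{align*}
e_{m,l}^{[k]}=g_{m,l}^{[k]}\,\sigma_l^{[k]}(\mx0)/\sigma_m^{[k]}(\eps)-\delta_{m,l}.
\end{align*}
For large $V$, no candidate $j\le n_V$ reads any other position. The tapered sample second-moment matrix of the sources in each dataset tends to $\I$. Hence $\sigma_m^{[k]}(\mx0)=1+o_P(1)$ and $\sigma_m^{[k]}(\eps)-\sigma_m^{[k]}(\mx0)=(o_P(1)+O(|\eps|))|\eps|$. Regarding $\eps$ as an array with zero diagonal, we get $|\e-\eps|\le(o_P(1)+O(|\eps|))|\eps|$.

Let $j\le n_V$ and $\varrho>0$ be possibly random, with $c_j\varrho=o_P(1)$. Since $c_jH/L\to0$, Lemma~\ref{lem:det}(a) gives, on the event $\Delta_j(\z,U)\le1$,
\begin{align}
|\T_j[\eps]-\T_j[\mx0]-\eps|\le(\Delta_j(\z,U)+o_P(1))\,|\eps|\qquad\text{uniformly in }|\eps|\le\varrho.
\label{eq:expand}
\end{align}
The same holds with $U'$ in place of $U$, and for every fixed relabeling of the sources.

\emph{2) The initial estimate.} In this part the offset is $U'$. By Lemmas~\ref{lem:offset} and \ref{lem:det}(c),
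\begin{align}
P\Big(\max_{j\le n_V}|\T_j[\mx0]|>V^{-2/5}\Big)\le V^{4/5}(\log V)^3/H+o(1)\to0 .
\label{eq:feasible}
\end{align}
So $\mx A^{-1}$ is feasible in the first step whp, and whp all feasible $\mx G$ lie in a fixed compact set of invertible systems. Each average in $\mathcal D$ converges by the ergodic theorem, and its Lipschitz constant in $\mx G$ is bounded by an ergodic average. Thus $\mathcal D$ converges uniformly on the compact set to a continuous function that vanishes exactly when the outputs are independent. By (A3), the minimizer has global system $\mx D(\I+\tilde\eps)\pi$, where $\pi$ is a random relabeling, $\tilde\eps=o_P(1)$, and $\mx D$ is positive diagonal and bounded away from zero and infinity.

Fix a value of $\pi$ and $\zeta<1/4$, and take the $j$ of Lemma~\ref{lem:good}(b) for the sources relabeled by $\pi$. By Lemmas~\ref{lem:offset} and \ref{lem:good}(a), $\Delta_j(\z,U')\le1/2$ outside an event of probability at most $\zeta+o(1)$. Feasibility, \eqref{eq:expand}, and \eqref{eq:feasible} then give $(1/2-o_P(1))|\tilde\eps|\le2V^{-2/5}$ whenever $\pi$ takes this value. There are finitely many values and $\zeta$ is arbitrary. Therefore
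\begin{align}
|\tilde\eps|\le5V^{-2/5}\quad\text{whp}.
\label{eq:pilot}
\end{align}

After the second step of the estimator, the overall relabeling is uniform and independent of the sources and of both offsets. We condition on it. Relabeling the sources changes neither the assumptions, nor $|\hat\eps|$, nor $\tr\bSig$, so we may take it to be the identity.

\emph{3) Selection.} By \eqref{eq:pilot}, whp $\z,\tilde\z\in\mathcal Z$ and $\|\tilde\z-\z\|=O(V^{-2/5})$. By Lemma~\ref{lem:det}(b) and (c), each $\mathcal C_j$ with $j\le n_V$ is $O(\log^3V)$-Lipschitz on $\mathcal Z$. The selection probabilities computed from $\tilde\z$ and from $\z$ thus have total variation distance $o_P(1)$. We can therefore couple $\hat\jmath$ with an index $j^*$ such that $\hat\jmath=j^*$ whp and, given the sources and all earlier draws, $j^*$ has probabilities proportional to $V^{-\mathcal C_j(\z)}$. By Lemma~\ref{lem:offset},
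\begin{align}
U\text{ is uniform given }(\z,j^*).
\label{eq:uniform}
\end{align}

For $\delta>0$, the probability that $\mathcal C_{j^*}(\z)$ exceeds the minimal cost by $\delta$ is at most $n_VV^{-\delta}$. Hence
\begin{align}
\mathcal C_{j^*}(\z)\le\mathcal C_j(\z)+o_P(1)\quad\text{for every fixed }j.
\label{eq:best}
\end{align}
For $\zeta<1/3$, the candidate of Lemma~\ref{lem:good}(b) satisfies
\begin{align}
\mathcal C_j(\z)\le(1+2\zeta)\,r_j(\z)+o_P(1)
\label{eq:goodcost}
\end{align}
outside an event of probability at most $\zeta+o(1)$. It follows that $\mathcal C_{j^*}(\z)=O_P(1)$. The three terms of \eqref{eq:cost} now give $r_{j^*}=O_P(1)$, $j^*\nu_{j^*}=O_P(1)$, and $\mu_{j^*}\le1/3+o_P(1)$.

For every $n$ we have $\nu_{j^*}\le\max_{j\le n}\nu_j+j^*\nu_{j^*}/n$, so $\nu_{j^*}=o_P(1)$ by Lemma~\ref{lem:good}(a). By \eqref{eq:uniform} and Markov's inequality,
\begin{align}
\Delta_{j^*}(\z,U)=\mu_{j^*}+o_P(1),\qquad \sqrt L\,|\T_{j^*}[\mx0]|=O_P(1).
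\label{eq:selected}
\end{align}

\emph{4) The final estimate.} Up to positive row scalings, the region searched in the last step whp contains all systems $\I+\eps$ with $|\eps|\le V^{-1/3}$, and contains only systems with $|\eps|=O(V^{-1/4})$. So \eqref{eq:expand} applies throughout it. By \eqref{eq:selected}, the continuous map $\eps\mapsto\eps-\T_{j^*}[\eps]$ whp sends the ball of radius $V^{-1/3}$ into itself. Brouwer's theorem gives a zero of $\T_{j^*}$ there, so the minimizer is a zero. Now \eqref{eq:expand} and the inequality $(1-\mu)^{-1}\le1+2\mu$ for $0\le\mu\le1/2$ yield
\begin{align}
\sqrt V|\hat\eps|\le(1+2\mu_{j^*})\sqrt L\,|\T_{j^*}(\z,U)|+o_P(1).
\label{eq:final}
\end{align}
The right side is $O_P(1)$.
\end{IEEEproof}

\section{Attainment of the iCRLB}
The same estimator also achieves the right constant.

\begin{theorem}[Achievability]\label{thm:attain}
Under (A1)--(A4), the estimator of Section V satisfies $\overline{\mathrm{ISR}}\le\tr\bSig$.
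\end{theorem}
\begin{IEEEproof}
By \eqref{eq:uniform}, the conditional mean square of the leading term in \eqref{eq:final} is $(1+2\mu_{j^*})^2r_{j^*}^2\le\mathcal C_{j^*}^2$. Take the $j$ of Lemma~\ref{lem:good}(c). Jensen's inequality, \eqref{eq:best}, and \eqref{eq:goodcost} give
\begin{align*}
\limsup_V\ex{\min(\Lambda,V|\hat\eps|^2)}
\le\limsup_V\ex{\min(\Lambda,\mathcal C_j^2)}
\le(1+2\zeta)^2(\tr\bSig+\zeta)+\Lambda\zeta .
\end{align*}
Let $\zeta\to0$ and then $\Lambda\to\infty$.
\end{IEEEproof}

The converse is next. Asymptotic normality comes from the case of equality in it, so no central limit theorem is needed.

\begin{theorem}[Universal Efficiency]\label{thm:eff}
Under (A1)--(A5):
\begin{itemize}
\item[(a)] $V\F_V^{-1}\to\F^{-1}$;
\item[(b)] every equivariant estimator, including one designed with knowledge of the source laws, has $\underline{\mathrm{ISR}}\ge\tr\F^{-1}$;
\item[(c)] for the estimator of Section V, $\sqrt V\hat\eps$ converges in distribution to $\mathcal N(\mx0,\F^{-1})$.
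\end{itemize}
In particular, the limiting variance of $\sqrt V\hat\varepsilon_{m,n}^{[k]}$ is the $k$th diagonal entry of $(\KK_{m,n}-\KK_{n,m}^{-1})^{-1}$.
\end{theorem}
\begin{IEEEproof}
Consider the stationary process $(\bphi_m(v)\circ\s_n(v))_{m\ne n}$. Blocks belonging to different unordered pairs are uncorrelated. The blocks $(m,n)$ and $(n,m)$ have cross-spectral density $\I_K$. The spectral density of block $(m,n)$ is the element-wise convolution of $\bgam_m$ and $\f_n$, which is continuous by (A5). So the process has a continuous spectral density with value $\F$ at zero. The sum in \eqref{eq:FV} is the conditional expectation of the sum of this process given the $V$ samples. By Fej\'er's theorem, $\F_V/V$ is bounded and each of its limit points satisfies $\F'\preceq\F$.

Take any equivariant estimator. Suppose that along a subsequence $\F_V/V\to\F'$ and $\sqrt V$ times its error converges in distribution to $\bxi$, with $\ex{|\bxi|^2}<\infty$. We use the Hellinger form of the information inequality \cite{Pitman}.

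For $\mx a\in\real^d$, let $\mx E$ be the system with zero diagonals and off-diagonal entries $\mx a/\sqrt V$. If $\mx S$ has density $p$, then $\exp(-\mx E)\mx S$ has density $p(\exp(\mx E)\,\cdot)$, because the traces vanish. By (A4), $\sqrt p$ has a square-integrable weak gradient. Integrating it along the volume-preserving flow $\exp(\lambda\mx E)$, $0\le\lambda\le1$, gives
\begin{align*}
\Big(\int\big(\sqrt{p(\exp(\mx E)\mx X)}-\sqrt{p(\mx X)}\big)^2d\mx X\Big)^{1/2}\le\tfrac12(\mx a^\Tp\F_V\mx a/V)^{1/2}.
\end{align*}
Apply to both datasets the same statistic: $\sqrt V$ times the error of the estimate, computed as if $\mx A=\I$. Since $\hat\W(\exp(-\mx E)\mx S)=\hat\W(\mx S)\exp(\mx E)$, the two limits are $\bxi$ and $\bxi+\mx a$. The Hellinger distance does not increase under a randomized statistic and is lower semicontinuous under weak convergence. Its value for these two limits is therefore at most $\frac12(\mx a^\Tp\F'\mx a)^{1/2}$.

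Let $g$ be smooth with bounded gradient and $\ex{g(\bxi)}=0$. The Cauchy-Schwarz inequality gives
\begin{align*}
|\ex{g(\bxi+\mx a)}|\le\tfrac12(\mx a^\Tp\F'\mx a)^{1/2}\Big(\ex{g^2(\bxi+\mx a)}^{1/2}+\ex{g^2(\bxi)}^{1/2}\Big).
\end{align*}
Scaling $\mx a$ to zero, we obtain, whether or not $g$ is centered,
\begin{align}
\big(\ex{\mx a^\Tp\nabla g(\bxi)}\big)^2\le(\mx a^\Tp\F'\mx a)\var\{g(\bxi)\}.
\label{eq:info}
\end{align}
Linear functions $g$ show that $\F'$ is nonsingular and that
\begin{align}
\cov\{\bxi\}\succeq(\F')^{-1}\succeq\F^{-1}.
\label{eq:cr}
\end{align}

If $\underline{\mathrm{ISR}}$ is finite, choose $V_i\to\infty$ at which the loss truncated at $i$ has mean at most $\underline{\mathrm{ISR}}+1/i$. The normalized errors are tight along this sequence, and each limit satisfies $\ex{|\bxi|^2}\le\underline{\mathrm{ISR}}$. Now \eqref{eq:cr} proves (b).

For our estimator, Theorems~\ref{thm:rate} and \ref{thm:attain} show that every subsequence has a further subsequence as above with $\ex{|\bxi|^2}\le\tr\F^{-1}$. Then \eqref{eq:cr} forces $\F'=\F$, $\ex{\bxi}=\mx0$, and $\cov\{\bxi\}=\F^{-1}$. This proves (a). Moreover, \eqref{eq:info} is an equality for $g(\x)=\mx a^\Tp\F\x$. Adding $\lambda g_1$ to this function and differentiating at $\lambda=0$ gives $\ex{\nabla g_1(\bxi)}=\F\ex{\bxi g_1(\bxi)}$. With sines and cosines for $g_1$, the characteristic function $\chi$ of $\bxi$ satisfies $\nabla\chi(\x)=-\F^{-1}\x\,\chi(\x)$. Thus $\bxi\sim\mathcal N(\mx0,\F^{-1})$, which proves (c).
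\end{IEEEproof}

\subsection{Special Cases}
For zero-mean iid samples with finite Fisher information, $\f_n$ is the covariance matrix $\mx R_n$ and $\bgam_n$ is the score covariance $\boldsymbol\Gamma_n$. Assumptions (A2) and (A5) are automatic, and $\KK_{m,n}=\boldsymbol\Gamma_m\circ\mx R_n$ gives the iid bound of \cite{AFPA}. With $K=1$ this is the bound on the off-diagonal errors attained in \cite{CB}.

For stationary Gaussian sources satisfying the assumptions, $\bgam_n=\f_n^{-1}$. With $K=1$ we get $\mathcal K_{m,n}=\int f_n/f_m$, the stationary form of the bound in \cite{Yeredor}. No smoothness of the spectra is required, and the estimator is not told which of these cases it faces.

\section{Examples of Sources and Attained Bounds}
We give three classes to which Theorem~\ref{thm:eff} applies whenever the mixture is identifiable. In each, the sources are scaled to unit variance.

\subsection{Arbitrary signals with a noise floor}
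Let $\s_n=\x_n+\sigma\mx w_n$. Here the $\x_n$ satisfy (A1) and (A2) up to scale, $\sigma>0$, and the $\mx w_n$ are standard white Gaussian processes independent of each other and of the $\x_n$. Then $\bphi_n(v)=\sigma^{-1}\ex{\mx w_n(v)\mid\s_n}$, and likewise for finite blocks. Hence (A4) holds and $\bgam_n\preceq\sigma^{-2}\I_K$, which gives (A5). Every source model satisfying (A1) and (A2) is thus arbitrarily close in mean square to one that also satisfies (A4) and (A5).

\subsection{Arbitrary common volatility}
Let $\s_n(v)=\sigma_n(v)\mx w_n(v)$. The scalar processes $\sigma_n$ are stationary, jointly ergodic, independent of each other and of the $\mx w_n$, square integrable, and bounded away from zero. They are otherwise arbitrary, so the sources need not be mixing or have fourth moments. Here $\f_n=\I_K$ and $\bphi_n(v)=\ex{\mx w_n(v)/\sigma_n(v)\mid\s_n}$. By symmetry, $\bgam_n=\kappa_n\I_K$ for a constant $\kappa_n$. The attained normalized ISR for the pair $(m,n)$ is $K\kappa_n/(\kappa_m\kappa_n-1)$, where the constants reflect everything that the whole record reveals about the current volatility.

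\subsection{Long memory}
Let $K=1$, and take two Gaussian sources with $f_n(\omega)\propto|\sin\pi\omega|^{-2d_n}$, where $1/4<d_1<d_2<1/2$. Their sample cross-covariance has standard deviation of order $V^{d_1+d_2-1}$. This is slower than $V^{-1/2}$, and the exponent approaches zero as the $d_n$ approach $1/2$. Yet $1/f_n$ is bounded, so our estimator has the rate $V^{-1/2}$ and attains the bound.

\section{Conclusion}
The performance bound of IVA can be attained blindly, with non-Gaussianity, dependence across datasets, and sample dependence all exploited at once. Within the class (A1) and (A2), identifiability alone already gives the parametric rate. Both facts rest on the invariance of independent stationary sources under separate time shifts, which takes the place of mixing assumptions.

The results are asymptotic for each fixed source law, and the estimator searches a list built for generality. A practical algorithm that applies the same offset averages to a short list of source models would be of interest. It also remains to determine the attainable performance when (A5) fails, when the sources contain predictable components such as sinusoids, and when they are nonstationary.

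\appendices
\section{Expansion and Stability of the Statistics}\label{app:det}
We prove Lemma~\ref{lem:det}. It suffices to treat one block $(m,n)$ of an elementary statistic, before multiplication by $\mx Q$. Constants in $O(\cdot)$ depend only on $N$, $K$, and the $\bpsi_m$, whereas $c$ may depend on the whole statistic. We drop the subscripts on $\p_m$, $\q_n$, and the bracket.

(a) Let $\p',\q'$ be computed from $\z+\e\star\z$, and put $\delta\p=\p'-\p$ and $\delta\q=\q'-\q$. The sequences $\p,\p',\q,\q'$ have norm $O(1)$, and the two differences have norm $O(|\e|)$. The set $\Omega$ where $\max(|\hat\p|,|\hat\p'|)>M$ has measure $O(M^{-2})$. With $\beta=M^{-1/2}+\sum_l\|\Pi^\perp_{\sqrt M}\q_l\|$, we have for every $l$
\begin{align}
\Big(\int_\Omega|\hat\q_l|^2\Big)^{1/2}\le\sqrt{M|\Omega|}+\|\Pi^\perp_{\sqrt M}\q_l\|=O(\beta).
\label{eq:smallset}
\end{align}
The increment of the block is
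\begin{align}
[\Pi_M\p'-\Pi_M\p,\ \Pi_B\q]+[\Pi_M\p',\ \Pi_B\q'-\Pi_B\q].
\label{eq:incr}
\end{align}
The sequence $\Pi_M^\perp\p'-\Pi_M^\perp\p$ has norm $O(|\e|)$ and its transform is supported in $\Omega$. Also $\|\Pi_B^\perp\q\|\le\beta$. By \eqref{eq:parseval} and \eqref{eq:smallset}, the first term of \eqref{eq:incr} is $[\delta\p,\q]+O(\beta|\e|)$.

Similarly, $\Pi_B^\perp\q'-\Pi_B^\perp\q$ has norm $O(|\e|)$ and its transform is supported in a set of measure $O(B^{-2})$. The transform of $\Pi_M\p'$ is bounded by $M$. So the second term of \eqref{eq:incr} is
\begin{align*}
[\Pi_M\p',\delta\q]+O(|\e|M/B)=[\p,\delta\q]-[\Pi_M^\perp\p,\delta\q]+O(|\e|^2+|\e|M/B).
\end{align*}
Because $t$ is Lipschitz, $\delta\q$ is within $c|\e|H/L$ of $\sum_l\e_{n,l}\circ\theta^{u_l-u_n}\q_l$. The transform of $\Pi_M^\perp\p$ is supported in $\Omega$, so \eqref{eq:smallset} gives $|[\Pi_M^\perp\p,\delta\q]|\le O(\beta|\e|)+c|\e|H/L$.

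Finally, $\delta\q=t(\e\star\z)_n$ exactly. The first two derivatives of $\bpsi_m$ are bounded. Replacing $\e\star\z$ by $\e\star\check\z$, whose entries are $O(B|\e|)$, and applying Taylor's formula gives
\begin{align*}
\|\delta\p-t\,D\bpsi_m(\z_m)(\e\star\check\z)_m\|=O\Big(|\e|\sum_l\|\z_l-\check\z_l\|+B|\e|^2\Big).
\end{align*}
These estimates prove (a) and determine $\kappa$.

(b) Each sequence in \eqref{eq:J} and \eqref{eq:eta} is bounded in norm and Lipschitz in $\z\in\mathcal Z$. For $D\bpsi_m(\z_m)(\e\star\check\z)_m$, this uses the bounded second derivative of $\bpsi_m$ and the bound $B$ on the entries of $\check\z$.

(c) For $m\ne n$, the difference $u_m-u_n$ takes each value for at most a fraction $1/H$ of the offsets. By \eqref{eq:parseval}, $\avg_u|[\x,\y]|^2\le H^{-1}\sup|\hat\x|^2\|\y\|^2$, and the roles of $\x$ and $\y$ can be exchanged. This gives the first bound. For the second, use \eqref{eq:incr} with primes now referring to $\z'$. In each term one factor has a transform bounded by $B$, and the other has norm $O(\|\z-\z'\|)$.

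\section{Nondegeneracy Under Identifiability}\label{app:nondeg}
For functions $\bpsi=(\bpsi_m)$ and a filter $h$, define the $d\times d$ matrix $\mathcal J(\bpsi,h)$ by
\begin{align}
[\mathcal J(\bpsi,h)\eps]_{m,n}^{[k]}
=\sum_{l,\tau}\varepsilon_{m,n}^{[l]}\ex{\partial_{l,\tau}\psi_m^{[k]}}\ex{(h*s_n^{[k]})(0)\,s_n^{[l]}(\tau)}
+\varepsilon_{n,m}^{[k]}\ex{\psi_m^{[k]}\,(h*s_m^{[k]})(0)},
\label{eq:calJ}
\end{align}
where $\bpsi_m$ is evaluated on $\s_m$ at time zero. We write $h=1$ for the identity filter.

\begin{lemma}\label{lem:nondeg}
Under (A1)--(A3), the kernels of the matrices $\mathcal J(\bpsi,1)$ intersect only in zero. Under (A4) as well, $\F^\rho$ is nonsingular for large $\rho$.
\end{lemma}
\begin{IEEEproof}
Suppose $\eps\ne\mx0$ lies in every kernel. Choose $m\ne n$ with $(\mx a,\mx b)=(\eps_{m,n},\eps_{n,m})\ne\mx0$, and let $\mx R_n(\tau)=\ex{\s_n(0)\s_n^\Tp(\tau)}$. For every $k$ and every rational trigonometric polynomial $g$ of $\s_m$,
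\begin{align}
b_k\ex{g\,s_m^{[k]}(0)}+\sum_{l,\tau}a_lR_n^{k,l}(\tau)\ex{\partial_{l,\tau}g}=0.
\label{eq:kernel}
\end{align}
By taking limits, this holds for all trigonometric polynomials and all linear $g$. The choice $g=s_m^{[l]}(\tau)$ gives $b_kR_m^{k,l}(\tau)+a_lR_n^{k,l}(\tau)=0$. Taking $l=k$ and $\tau=0$ shows that $\mx b=-\mx a$. With $\mx D=\mathrm{Diag}(\mx a)$, and using also the equations with $m$ and $n$ exchanged,
\begin{align}
\mx D\mx R_m(\tau)=\mx R_n(\tau)\mx D,\qquad \mx D\mx R_n(\tau)=\mx R_m(\tau)\mx D .
\label{eq:intertwine}
\end{align}

Let $\alpha\ne\emptyset$ be the support of $\mx a$. For $k\in\alpha$, \eqref{eq:kernel} becomes $\ex{g\,s_m^{[k]}(0)}=\sum_{l\in\alpha,\tau}R_m^{k,l}(\tau)\ex{\partial_{l,\tau}g}$, and stationarity extends this to all times. Let $y$ and $w$ be finite linear combinations of samples from the rows of $\s_m$ inside and outside $\alpha$, respectively. Then
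\begin{align*}
\frac{d}{d\lambda}\ex{e^{\ii(\lambda y+w)}}=-\lambda\ex{y^2}\ex{e^{\ii(\lambda y+w)}}.
\end{align*}
So the rows $\s_m^\alpha$ form a Gaussian process independent of the other rows. The same holds for $\s_n^\alpha$.

By \eqref{eq:intertwine}, $\mx D^2$ commutes with each $\mx R_m(\tau)$, and hence so does $|\mx D|$. On $\alpha$ we conclude that $\mx R_n(\tau)=\mx D_0\mx R_m(\tau)\mx D_0$, where $\mx D_0$ holds the signs of $\mx a$. These are matched Gaussian components of the kind found in \cite{AFPA}. Replacing $\s_m^\alpha$ and $\s_n^\alpha$ by $(\s_m^\alpha\pm\mx D_0\s_n^\alpha)/\sqrt2$ leaves the sources independent, contrary to (A3).

For the second claim, the kernels of $\F^\rho$ decrease with $\rho$. It suffices to show that any $\eps$ in all of them satisfies \eqref{eq:kernel} for every $m\ne n$. Given $g$, let $g'=g-\ex{g\mid\mathcal F_{-\infty}}$. It is regular and has the same covariances with $\bphi_m$ and $\s_m$ as $g$.

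At a fixed $\omega$, write the joint spectral density of $(\bphi_m,\s_m,g')$ as the Gram matrix of vectors $\Phi_l,S_l,\Psi$. Write the conjugate of the spectral density of $(\bphi_n,\s_n)$ as the Gram matrix of vectors $\Phi'_l,S'_l$. The quadratic form of the integrand in \eqref{eq:Frho} at $(\mx a,\mx b)$ is the squared norm of
\begin{align*}
\sum_l\big(a_l\,\Phi_l\otimes S'_l+b_l\,S_l\otimes\Phi'_l\big).
\end{align*}
This vector therefore vanishes for almost every $\omega$. Its inner product with $\Psi\otimes S'_k$ gives
\begin{align*}
\sum_la_lf_n^{k,l}f_{\phi_m^{[l]}g}+b_kf_{s_m^{[k]}g}=0.
\end{align*}
By \eqref{eq:stein}, $f_{\phi_m^{[l]}g}(\omega)=\sum_\tau\ex{\partial_{l,\tau}g}e^{-2\pi\ii\omega\tau}$. Integrating over $\omega$ yields \eqref{eq:kernel}.
\end{IEEEproof}

\section{Construction of Good Candidates}\label{app:good}
Spectral limiting destroys stationarity. The following estimate replaces the usual variance bound for a stationary sequence.

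\begin{lemma}\label{lem:slide}
Let $\x_0,\x_1,\ldots$ be random sequences such that the law of $\theta^{-r}\x_r$ does not depend on $r$. Suppose $\ex{\|\x_0\|^2}\le\delta^2$, $\ex{\|\x_{r+1}-\x_r\|^2}\le C^2/L^2$, and $\delta L\ge1$. If $\mx a$ is independent of these sequences and $|\hat{\mx a}|\le M$, then
\begin{align*}
L\ex{|\langle\mx a,\x_0\rangle|^2}\le(1+2C)^2M^2\delta .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Condition on $\mx a$ and let $P=\lceil\delta L\rceil\le2\delta L$. For $0\le r<P$, the variable $\langle\theta^r\mx a,\x_r\rangle$ has the law of $\langle\mx a,\x_0\rangle$, and
\begin{align*}
|\langle\theta^r\mx a,\x_r\rangle|\le|\langle\theta^r\mx a,\x_0\rangle|+\sum_{0\le i<P}|\langle\theta^r\mx a,\x_{i+1}-\x_i\rangle|.
\end{align*}
Sum the squares over $r$ and take expectations. Minkowski's inequality and \eqref{eq:parseval} give $P\ex{|\langle\mx a,\x_0\rangle|^2}\le M^2(\delta+CP/L)^2$.
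\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:good}]
(a) The scales tend to one, so by Lemma~\ref{lem:det}(b) we may replace $\z$ by the raw windows in $\J(\z,U)$ and $\eta(\z)$. At the actual offset $U$, the delays in \eqref{eq:J} restore the original alignment of the sources. Since $H/L\to0$, the matrix $\J(\z,U)$ is then, up to $o_P(1)$, a finite sum of averages of integrable stationary ergodic sequences with weight $t^2(v/L)$. It converges in probability to a constant $\J^\infty$. By Lemma~\ref{lem:offset} and boundedness on $\mathcal G$,
\begin{align*}
\ex{1_{\mathcal G}\avg_u\|\J(\z,u)-\J^\infty\|}=\ex{1_{\mathcal G}\|\J(\z,U)-\J^\infty\|}\to0.
\end{align*}
As $\eta$ does not depend on $u$, this proves (a), and also
\begin{align}
\mu(\z)=\|\J^\infty-\mx O\|+\eta(\z)+o_P(1).
\label{eq:mu}
\end{align}

We record three facts about an elementary statistic. First, in the limit of \eqref{eq:J}, independence and zero means leave only the coefficient $\e_{m,n}$ in the first bracket and $\e_{n,m}$ in the second. Hence
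\begin{align}
\J^\infty\to\big(\textstyle\int t^2\big)\,\mx Q\,\mathcal J(\bpsi,h)\,\mx O\qquad\text{as }B\to\infty .
\label{eq:Jinf}
\end{align}
Second, by Lemma~\ref{lem:regular} and finite variance, for fixed $t$, $\mx Q$, and $\bpsi$,
\begin{align}
\lim_{M\to\infty}\limsup_{B\to\infty}\limsup_{V\to\infty}\ex{\eta(\z)1_{\mathcal G}}=0.
\label{eq:etasmall}
\end{align}
Note that $\J^\infty$ does not depend on $M$, and $\eta$ does not depend on $h$.

Third, Lemma~\ref{lem:slide} applies. Condition on $U=u$; all bounds below are uniform in $u$. Replace every scale $\sigma$ by $\bar\sigma=\max(\sigma,1/2)$, which changes nothing on $\mathcal G$. Put
\begin{align*}
t_n=\theta^{u_n}t,\qquad \mx a_m=\theta^{u_m}\Pi_M\p_m,\qquad \mx b_n=h*\Pi_B(t_n\s_n/\bar\sigma),
\end{align*}
with the division taken row by row. Then $\T=\mx Q(\langle\mx a_m,\mx b_n\rangle)_{m\ne n}$, where $\mx a_m$ depends only on $\s_m$ and $\mx b_n$ only on $\s_n$.

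When $u_n$ increases by one, both $t_n\s_n$ and the scales change by at most $C/L$ in root mean square, because $t$ and $t_0$ are Lipschitz. Also $t\le Ct_0$, so each row satisfies $\|t_ns_n^{[k]}\|\le C\bar\sigma$. It follows that $\mx b_n$ changes by at most $C/L$ in root mean square, with $C$ depending only on $t$ and $K$. Its versions at the offsets $u_n+r$ thus satisfy the hypotheses of Lemma~\ref{lem:slide}. The same row bound and the $L^1$ ergodic theorem give $\ex{\|t_n\s_n/\bar\sigma-t_n\s_n\|^2}\to0$.

(b) Fix a taper and take $h=1$. By Lemma~\ref{lem:nondeg}, finitely many matrices $\mathcal J(\bpsi^{(i)},1)$ already have a trivial common kernel. So there are rational $\mx Q_i$ for which $(\int t^2)\sum_i\mx Q_i\mathcal J(\bpsi^{(i)},1)$ is as close to $\I$ as desired. Sum the corresponding elementary statistics, choosing $M$ large and then $B$ large. Equations \eqref{eq:mu}--\eqref{eq:etasmall} give the claim about $\mu_j$. By Lemma~\ref{lem:offset},
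\begin{align}
\ex{r_j^2(\z)1_{\mathcal G}}=L\ex{|\T_j(\z,U)|^2\,1_{\mathcal G}},
\label{eq:r}
\end{align}
which is bounded by Lemma~\ref{lem:slide} with $\x_0=\mx b_n$ and a constant $\delta$.

(c) We use one elementary statistic. Choose $\rho$, then a taper close to the indicator of $[0,1]$, and then a rational $\mx Q$ close to $(\F^\rho\int t^2)^{-1}$. In this way $(\int t^2)\mx Q\F^\rho$ can be made as close to $\I$ as desired, with
\begin{align}
\big(\textstyle\int t^4\big)\tr(\mx Q\F^\rho\mx Q^\Tp)\le\tr\bSig+\zeta/2.
\label{eq:target}
\end{align}
Let $h_\rho$ be the ideal filter with passband $\Omega_\rho$, and put $\s_n^\rho=h_\rho*\s_n$. Decompose
\begin{align}
\langle\mx a_m,\mx b_n\rangle=\langle t_m\bphi_m,t_n\s_n^\rho\rangle+\langle\mx a_m-t_m\bphi_m,t_n\s_n^\rho\rangle+\langle\mx a_m,\mx b_n-t_n\s_n^\rho\rangle .
\label{eq:three}
\end{align}

The process $(\bphi_m(v)\circ\s_n^\rho(v))_{m\ne n}$ has mean zero. Each nonzero entry of its spectral density is the convolution of an integrable and a bounded function. That density is thus continuous, and its value at zero is $\F^\rho$. Since $\|t_mt_n-t^2\|\to0$, the vector of first terms in \eqref{eq:three}, multiplied by $\sqrt L$, has covariance tending to $(\int t^4)\F^\rho$.

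For the second term, condition on $\s_m$. The spectral density of $\s_n^\rho$ is at most $\rho$, so $L$ times the mean square of this term is at most $\rho\ex{\|\mx a_m-t_m\bphi_m\|^2}$. Its upper limit is at most
\begin{align}
2\rho\ex{|\bpsi_m-\bphi_m(0)|^2}+2\rho\sup_L\ex{\|\Pi_M^\perp(t\bphi_m)\|^2}.
\label{eq:second}
\end{align}

For the third term, apply Lemma~\ref{lem:slide} to $\x_0=\mx b_n-t_n\s_n^\rho$. A filter of finite length commutes with the taper up to an error that vanishes in mean square. So the upper limit of $L$ times the mean square of the third term is at most $(1+2C)^2M^2\delta$, for any
\begin{align}
\delta>\sup_L\ex{\|\Pi_B^\perp(t\s_n)\|^2}^{1/2}+\ex{|(h*\s_n-\s_n^\rho)(0)|^2}^{1/2}.
\label{eq:third}
\end{align}

It remains to choose $\bpsi$, $M$, $h$, and $B$, in this order.

Rational trigonometric polynomials of finitely many samples are dense in $L^2$, by uniqueness of Fourier transforms and martingale convergence. So $\bpsi_m$ can be taken arbitrarily close to $\bphi_m(0)$. By \eqref{eq:stein}, the two blocks in \eqref{eq:calJ} for $h=h_\rho$ are
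\begin{align*}
\int_{\Omega_\rho}\f_{\bpsi_m\bphi_m}\circ\overline{\f_n}\,d\omega\qquad\text{and}\qquad \mathrm{Diag}\big(\ex{\bpsi_m\circ\s_m^\rho(0)}\big).
\end{align*}
As $\bpsi_m\to\bphi_m(0)$, the Cauchy-Schwarz inequality for spectral measures gives $\f_{\bpsi_m\bphi_m}\to\bgam_m$ in $L^1$. Since $\f_n$ is bounded on $\Omega_\rho$, we get $\mathcal J(\bpsi,h_\rho)\to\F^\rho$. Fix $\bpsi$ so that this difference and the first term of \eqref{eq:second} are small.

Next fix $M$ so that the second term of \eqref{eq:second} and the inner limits in \eqref{eq:etasmall} are small. This is possible by Lemma~\ref{lem:regular}, since $\bphi_m(0)$ is regular.

Rational approximations to slightly contracted Fej\'er means of the indicator of $\Omega_\rho$ are admissible filters $h$, and for them $h*\s_n\to\s_n^\rho$ in mean square. Then $\mathcal J(\bpsi,h)\to\mathcal J(\bpsi,h_\rho)$ by \eqref{eq:calJ}. Fix $h$, and finally $B$, so that this difference, the quantity $M^2\delta$ allowed by \eqref{eq:third}, and the remaining errors in \eqref{eq:Jinf} and \eqref{eq:etasmall} are small.

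The claim about $\mu_j$ now follows from \eqref{eq:mu}. The bound $\tr\bSig+\zeta$ follows from \eqref{eq:r}--\eqref{eq:three} and Minkowski's inequality.
\end{IEEEproof}

\end{document}
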